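\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{geometry}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{A Strongly Robust Folk Theorem for Competing Mechanism Games under a Rank Condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An equilibrium of a competing mechanism game is strongly robust if there is no continuation equilibrium in which a deviating principal gains. This paper proves a folk theorem for such equilibria with any number of principals and at least three agents. Types, decisions and messages are finite, and the prior has full support. Mechanisms may use a public lottery and arbitrarily small favors to agents that are costless to principals. Agents' utilities satisfy a rank condition, which excludes additive separability and is generic with enough agents, and a sorting condition on types, which is vacuous under complete information. Every interior, strictly incentive compatible allocation that gives each principal more than an individual threshold is then strongly robust, provided that, with three or more principals, some type-independent lottery is worse for all of them. Conversely, every strongly robust allocation is incentive compatible and meets the thresholds. The thresholds are in general defined through mechanisms. For two principals with complete information they are the usual minmax values.
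\end{abstract}

\section{Introduction}

Principals who compete through mechanisms can collude by using their agents as informants. Agents see every mechanism in the market, so a principal can ask them whether a rival has deviated and commit to retaliate if most of them say so. This idea underlies the folk theorems of Yamashita (2010), Peters and Troncoso-Valverde (2013) and Xiong (2013). Han (2023) extends it to general mechanisms, in which a principal also sends a message to himself. When agents' utilities are additively separable across principals, he obtains every profile of Bayesian incentive compatible (BIC) direct mechanisms that gives each principal at least his minmax value.

In these constructions an agent reports a deviation only because she expects the others to report it. Nothing prevents all agents from keeping silent, and a deviator has every reason to suggest that they do. Buyers who are offered a discount, for example, need not want to tell the cartel. A perfect Bayesian equilibrium (PBE) is \emph{strongly robust} if no deviation pays even when the deviator selects the continuation equilibrium (Epstein and Peters (1999), Han (2007)).

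\subsection{Motivation}

Does collusion survive this requirement? Han (2023, Section 3) points out that neither the set of strongly robust allocations nor the lowest strongly robust utility of a principal has been identified, even by a formula that refers to the mechanisms in the game. His own notion, robust PBE, lets a deviator select how agents talk to him but not how they talk to his rivals.

The separable case suggests that collusion does not survive. There, a deviation has no effect on agents' incentives in the other mechanisms, so agents can always ignore it. Accordingly, the uniquely implementable equilibria in Han (2023), which are strongly robust, yield only Nash equilibria of the game in BIC direct mechanisms. I show that this conclusion can be reversed by an arbitrarily small departure from separability.

\subsection{Main Results}

I study finite environments with at least three agents and a full-support prior. Mechanisms can be conditioned on a public lottery. Each principal can also raise or lower each agent's utility by at most $\tau$ at no cost to himself, where $\tau>0$ is arbitrary. Two conditions are placed on agents' utilities. The \emph{rank condition} says that each principal has a group of agents whose valuations of his decisions identify the distribution of his rivals' decisions. It is generic when there are enough agents. The \emph{sorting condition} says that different types of an agent value a principal's decisions differently, whatever the rivals do.

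Let $W_j$ be the lowest utility to which the other principals can hold principal $j$ when he chooses both his mechanism and the continuation equilibrium. Every strongly robust allocation is BIC and gives each $j$ at least $W_j$. Theorem \ref{thm:main} gives the converse. Every interior and strictly BIC allocation that gives each $j$ more than $W_j$ is supported exactly by a strongly robust PBE. With three or more principals, the theorem also needs some type-independent lottery that all principals like less than the allocation. Corollary \ref{cor:closure} gives conditions under which the closure of the set of strongly robust allocations is the polytope defined by incentive compatibility and the $J$ thresholds. For two principals, the sorting condition can be replaced by a condition on the prior that is generic when at least two agents have private information (Proposition \ref{prop:prior}).

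Two further results sharpen the contrast with the separable case. Under complete information, if the target utilities are also interior to the feasible set, \emph{all} continuation equilibria on the path can be made to produce nearly the target decisions (Theorem \ref{thm:unique}). Near a separable environment that satisfies sorting, it suffices that utilities exceed Han's minmax values over BIC direct mechanisms in place of $W_j$ (Corollary \ref{cor:near}).

As an illustration, let two principals play a prisoner's dilemma before three agents who have no private information. Add $\eta\,\one[y_1=y_2]$ to otherwise separable utilities of the agents, where $y_j$ is principal $j$'s decision. If $\eta=0$, only mutual defection is strongly robust. If $\eta\neq0$, every full-support lottery that both principals strictly prefer to mutual defection is strongly robust.

The mechanisms never ask agents what a rival has offered. They offer agents small trades whose value depends on what the rivals \emph{do}. The proof has three parts. First, a principal can offer trades that agents refuse on the path, but that some agent strictly wants after any change in the distribution of the rivals' decisions. One acceptance then spreads into a unanimous alarm. Second, an alarm does not say who is at fault, so I construct a mechanism that estimates the distribution of each principal's decision and reacts to the estimate. It works in every continuation equilibrium and against all rival mechanisms. Third, with three or more principals, those who punish look like deviators to each other, and the deviator can pose as a punisher. I resolve this by letting principals encode accusations in their decisions on rare public events, where the others can read them through the agents.

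Section \ref{sec:model} describes the model and Section \ref{sec:notion} the equilibrium notion. Section \ref{sec:detect} contains the three constructions. Section \ref{sec:alloc} derives the theorems, and Section \ref{sec:disc} discusses the assumptions.

\subsection{Related literature}

The closest papers are Han (2023) and Yamashita (2010). Like Yamashita's threshold, $W_j$ is in general defined through mechanisms, but it evaluates a deviation at the best continuation equilibrium for the deviator instead of the worst. Han (2007) asks when equilibria in simple mechanisms remain strongly robust against more complex ones. Other work limits the folk theorem by changing the game. Attar, Campioni, Mariotti and Piaser (2021) let agents take payoff-relevant actions. Attar, Campioni and Piaser (2019) and Attar, Campioni, Mariotti and Pavan (2025) let principals send private signals to agents. Neither feature is present here.

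Folk theorems are also known when a commitment can refer directly to the rivals' commitments (Kalai, Kalai, Lehrer and Samet (2010), Peters and Szentes (2012)) or to their actions (Bastianello and Ismail (2021), Gudmundsson and Hougaard (2025)). Here a principal can contract on neither. Proposition \ref{prop:monitor} shows how reactions to rivals' actions can be approximated by ordinary mechanisms.

Several tools come from elsewhere. Using preference reversals to destroy unwanted equilibria is due to Maskin (1999). Small favors, and a bonus for not being the first to lie in a long list of reports, come from Abreu and Matsushima (1992a, 1992b, 1994). The convergence of iterated expectations to the prior expectation is due to Samet (1998). Bergemann, Morris and Takahashi (2017) elicit hierarchies of interdependent preferences in all equilibria of one mechanism. The rank condition is in the spirit of Fudenberg, Levine and Maskin (1994), and discarding an extreme value to neutralize one faulty participant is familiar from Dolev et al.\ (1986). What is different here is that the state to be elicited is produced by another designer. He deals with the same agents, may reward them, and selects their equilibrium.

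\section{Competing Mechanisms without Separability\label{sec:model}}

The principals are $j\in\mathcal{J}=\{1,\ldots,J\}$ and the agents are $i\in\mathcal{I}=\{1,\ldots,I\}$, with $J\geq2$ and $I\geq3$. Agent $i$ privately knows her type $x_i$ in a finite set $X_i$. The profile $x\in X=\prod_iX_i$ has a distribution $F$ with full support. Information is \emph{complete} if $|X|=1$.

Principal $j$ takes a decision $y_j$ in a finite set $Y_j$ with $|Y_j|\geq2$. He also gives each agent $i$ a \emph{favor} $t_{ij}\in[-\tau,\tau]$, such as a slightly higher or lower priority in service. The bound $\tau>0$ is fixed but arbitrary. For $y\in Y=\prod_jY_j$, the utilities of agent $i$ and principal $j$ are
\[
u_i(y,x)+\sum_{k\in\mathcal{J}}t_{ik}\qquad\text{and}\qquad v_j(y,x).
\]
Principal $j$'s action set is $A_j=\Delta(Y_j)\times[-\tau,\tau]^I$. Given their actions, the principals' decisions are drawn independently, so expected utilities are affine in each action. Let $a_j^\circ$ be the uniform lottery with zero favors. Let $B$ bound the change in an agent's utility from any change in one principal's action.

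A public draw $\omega$ is uniform on $[0,1]$, independent of types, and realized after messages are sent. Every function of $\omega$ below is measurable and takes finitely many values. Given finitely many such functions, one can define another that is independent of them and has any prescribed finite distribution. Partitions of $[0,1]$ are finite and have cells of positive probability.

A \emph{general mechanism} for $j$ consists of finite message sets $M_{0j},M_{1j},\ldots,M_{Ij}$ of his choice and a map $\gamma_j$ from message profiles and $\omega$ into $A_j$. The set $M_{0j}$ is for his own message. The mechanism is \emph{standard} if $M_{0j}$ is a singleton. The timing is that of Han (2023). Principals post mechanisms simultaneously. Agents observe all of them, whereas a principal observes only his own. All messages are then sent simultaneously and privately.

Let $\mathbb{R}_0^{Y_k}$ be the space of vectors in $\mathbb{R}^{Y_k}$ whose coordinates sum to zero. Agent $i$'s \emph{valuation} of principal $k$'s decisions, $d_{ik}(y_{-k},x)$, is the orthogonal projection of $u_i(\cdot,y_{-k},x)$ onto $\mathbb{R}_0^{Y_k}$. I extend it linearly to $\Delta(Y_{-k})$. Adding $r\in\mathbb{R}_0^{Y_k}$ to $k$'s lottery changes her utility by $r\cdot d_{ik}$. Under additive separability, $d_{ik}$ does not depend on $y_{-k}$.

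\begin{definition}
The \emph{rank condition} holds if there are disjoint sets of agents $\mathcal{I}_1,\ldots,\mathcal{I}_J$ such that, for all $k$ and $x$, the map $\alpha\mapsto(d_{ik}(\alpha,x))_{i\in\mathcal{I}_k}$ is injective on $\Delta(Y_{-k})$.
\end{definition}

This is an affine map from a simplex of dimension $|Y_{-k}|-1$ into a space of dimension $|\mathcal{I}_k|(|Y_k|-1)$, and every such map arises from some utilities. Injectivity means that some minor does not vanish. Hence the rank condition holds on an open set of utilities of full measure whenever
\begin{equation}
I\geq\sum_{k\in\mathcal{J}}\left\lceil\frac{|Y_{-k}|-1}{|Y_k|-1}\right\rceil. \label{eq:count}
\end{equation}
For two principals with equally many decisions, the right-hand side is $2$.

The interim valuations that type $x_i$ can have, as the behavior of $k$'s rivals varies, form the compact convex set
\[
K_{ik}(x_i):=\Big\{\sum_{x_{-i}}F(x_{-i}|x_i)\,d_{ik}(\alpha(x_{-i}),x)\ :\ \alpha:X_{-i}\to\Delta(Y_{-k})\Big\}.
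\]

\begin{definition}
The \emph{sorting condition} holds if $K_{ik}(x_i)\cap K_{ik}(x_i')=\emptyset$ for all $i$, $k$ and $x_i\neq x_i'$.
\end{definition}

Sorting is an open condition, and it is vacuous under complete information. With separable utilities each $K_{ik}(x_i)$ is a point. Sorting therefore holds for generic separable utilities and for all utilities close enough to them.

For $r\in\mathbb{R}_0^{Y_k}$, let $Q_{ik}(r)$ be the change in $k$'s action that adds $r$ to his lottery and $-|r|^2/2$ to agent $i$'s favor. If her expected valuation is $d$, this change is worth
\begin{equation}
r\cdot d-\tfrac12|r|^2=\tfrac12|d|^2-\tfrac12|r-d|^2 \label{eq:quad}
\end{equation}
to her. A small multiple of $Q_{ik}$ thus rewards her for revealing $d$.

\section{Notion of Equilibrium\label{sec:notion}}

Fix a profile $\gamma$ of standard mechanisms. A strategy for agent $i$ is a map $c_i:X_i\to\Delta(\prod_jM_{ij})$. She may correlate her messages to different principals, which matters once separability is dropped. Let $\mathcal{C}(\gamma)$ be the set of \emph{continuation equilibria}, that is, Bayesian Nash equilibria among the agents. It is non-empty because their game is finite.

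An \emph{allocation} $z$ specifies, for each $x$, a distribution on $Y$ and the expected favors. I write $V_j(z)$ for principal $j$'s expected utility and $V=(V_1,\ldots,V_J)$. The same notation is used for anything that induces an allocation, including a type-independent lottery $q\in\Delta(Y)$.

\begin{definition}\label{def:sr}
A pair $(\gamma^*,c^*)$ with $c^*\in\mathcal{C}(\gamma^*)$ is a \emph{strongly robust PBE} if
\[
V_j(\gamma^*,c^*)\geq V_j((\gamma_j,\gamma_{-j}^*),c)\quad\text{for all $j$, all $\gamma_j$ and all $c\in\mathcal{C}(\gamma_j,\gamma_{-j}^*)$.}
\]
\end{definition}

Any selection of continuation equilibria off the path completes such a pair to a PBE. Principals choose their mechanisms by pure strategies, as in Han (2023).

Allowing general mechanisms does not change the set of strongly robust allocations. Averaging a general mechanism over the distribution of its designer's message gives a standard mechanism that presents the agents with the same game. A non-deviator does not see a deviation, so his distribution stays fixed. Whatever a deviator obtains from a general mechanism, he obtains in some continuation equilibrium of its average. Conversely, standard mechanisms are general mechanisms. From now on, all mechanisms are standard.

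A \emph{direct mechanism} is a map $\pi_j(x,\omega)\in A_j$. A profile $\pi$ of direct mechanisms is \emph{BIC} if reporting truthfully to all principals is a continuation equilibrium. It is \emph{strictly BIC} if every other vector of $J$ reports is strictly worse for every type. It is \emph{regular} if it is strictly BIC and all values of each $\pi_j$ lie in the relative interior of $A_j$. Let $Z^B$ be the set of allocations of BIC profiles, and call an allocation regular if it comes from a regular profile.

\begin{lemma}\label{lem:feasible}
$Z^B$ is a polytope that contains the allocation of every continuation equilibrium. Under sorting, regular allocations are dense in $Z^B$.
\end{lemma}

\begin{proof}
Let $c\in\mathcal{C}(\gamma)$. For each $i$ and $x_i$, use $\omega$ to draw a message vector $\tilde m_i(x_i)$ with distribution $c_i(x_i)$. Make these draws independent of each other and of the public randomness in $\gamma$. Put $\pi_j(x,\omega)=\gamma_j((\tilde m_{ij}(x_i))_{i},\omega)$. Truthful reports reproduce the allocation, and any vector of false reports reproduces a mixed deviation from $c$. So $\pi$ is BIC.

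In any direct profile, $\pi_j(\cdot,\omega)$ is a point of the polytope $A_j^X$. Replace it by a publicly drawn vertex with the same mean, independently across $j$. This changes neither the allocation nor the utility from any reports. Hence $Z^B$ is a linear image of a set of distributions over finitely many profiles of vertices, and this set is defined by finitely many linear inequalities.

Now assume sorting. Fix $y^0\in Y$ and let $\bar d_{ik}(x_i)=\E[d_{ik}(y^0_{-k},x)|x_i]$. These vectors differ across $x_i$. Let the public draw select a pair $(i,k)$ uniformly. The rivals of $k$ then choose $y^0_{-k}$ with no favors, and $k$ chooses $a_k^\circ+\kappa Q_{ik}(\bar d_{ik}(\hat x_i))$, where $\hat x_i$ is $i$'s report to him and $\kappa>0$ is small. By (\ref{eq:quad}), this profile is strictly BIC. Running it with a small public probability makes any BIC profile strictly BIC. Moving all values slightly toward $a_j^\circ$ then makes the profile regular.
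\end{proof}

Call a strategy profile a \emph{$\rho$-equilibrium} if no agent can raise her ex-ante utility by more than $\rho$. Let $\overline V_j^{\rho}(\gamma_{-j})$ be the supremum of $j$'s utility over all $\gamma_j$ and all $\rho$-equilibria given $(\gamma_j,\gamma_{-j})$, and put $\overline V_j=\overline V_j^{0}$. Principal $j$'s \emph{threshold} is
\begin{equation}
W_j:=\inf_{\gamma_{-j}}\overline V_j(\gamma_{-j})=\inf_{\gamma_{-j}}\ \sup_{\gamma_j}\ \max_{c\in\mathcal{C}(\gamma)}V_j(\gamma,c). \label{eq:W}
\end{equation}
Constant mechanisms, with $\alpha_k\in\Delta(Y_k)$, give the bounds
\begin{equation}
\max_{\alpha_j}\E\big[\min_{y_{-j}}v_j(\alpha_j,y_{-j},x)\big]\leq W_j\leq\min_{(\alpha_k)_{k\neq j}}\E\big[\max_{y_j}v_j(y_j,\alpha_{-j},x)\big]. \label{eq:bounds}
\end{equation}
Under complete information, $W_j$ therefore lies between the usual maxmin and minmax values. It equals both when $J=2$.

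The deviator's message sets are unbounded. The next lemma shows that he nevertheless gains little from small errors in the agents' incentives.

\begin{lemma}\label{lem:cont}
For every $\gamma_{-j}$, $\lim_{\rho\downarrow0}\overline V_j^{\rho}(\gamma_{-j})=\overline V_j(\gamma_{-j})$.
\end{lemma}

\begin{proof}
Fix a partition on whose cells $\gamma_{-j}$ is constant in $\omega$. Take any $\gamma_j$ and any $\rho$-equilibrium $c$. Averaging $\gamma_j$ within each cell changes no expected utility. Next, replace $\gamma_j$ by a mechanism in which agent $i$ reports a pair $(x_i,m_{i,-j})$, namely her type and her messages to the other principals. The new mechanism draws $m_{ij}$ from its conditional distribution under $c_i(x_i)$ given $m_{i,-j}$, independently across agents, and applies $\gamma_j$. The conditional distribution is arbitrary where it is undefined.

Let each agent draw $m_{i,-j}$ as before and report truthfully to $j$. All utilities are unchanged, and each deviation in the new game corresponds to a mixed deviation in the old one. So the new profile is a $\rho$-equilibrium. The supremum defining $\overline V_j^{\rho}$ can thus be taken within one compact, finite-dimensional set of mechanisms and strategies that does not depend on $\rho$. Utilities and gains from deviation are continuous on this set. As $\rho\downarrow0$, any limit point of maximizers is therefore an exact continuation equilibrium that attains the limit value.
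\end{proof}

\begin{definition}
A profile $\hat\gamma$ is a \emph{deterrent} for $w\in\mathbb{R}^J$ if its favors lie in $(-\tau,\tau)$ and $\overline V_j(\hat\gamma_{-j})<w_j$ for every $j$.
\end{definition}

The restriction on favors is harmless. By Lemma \ref{lem:cont}, multiplying all favors by a number close enough to one preserves the strict inequalities. The demanding part is that one profile must work against every principal, whereas (\ref{eq:W}) allows a different profile for each.

\section{Detecting deviations\label{sec:detect}}

I use the following version of the Abreu--Matsushima bonus. Given integers $n_i\in\{0,\ldots,N+1\}$ for a group of agents, let
\begin{equation}
\psi_i:=\one\big[n_i>\min_\ell n_\ell\big]+\frac{n_i}{N+1}\in[0,2]. \label{eq:psi}
\end{equation}
If $n_i$ is minimal and agent $i$ raises it, then $\psi_i$ rises by at least $1/(N+1)$. It rises by a further $1$ if another agent was tied with her.

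\subsection{Raising an alarm}

\begin{proposition}\label{prop:alarm}
Assume the rank and sorting conditions. Let $\pi^*$ be regular and let $\hat\gamma$ be a deterrent for $V(\pi^*)$. Then some strongly robust PBE $(\gamma^*,c^*)$ has the allocation of $\pi^*$. Moreover, every $c\in\mathcal{C}(\gamma^*)$ induces the same distribution of $(x,y)$ as $\pi^*$ or as some continuation equilibrium given $\hat\gamma$.
\end{proposition}

\begin{proof}
Let $\mathcal{P}$ be a partition on whose cells $\pi^*$ is constant in $\omega$. For $P\in\mathcal{P}$, let $\alpha_k^*(x,P)$ be the distribution of $y_{-k}$ under $\pi^*$. A \emph{test} offered by $k$ to agent $i$ is a pair $(\phi,p)$. Here $\phi$ is a function of the others' reports and $\omega$ with values in $\mathbb{R}_0^{Y_k}$, and $p$ is a number. If she takes the test, $\varepsilon\phi$ is added to $k$'s lottery and $\varepsilon p$ is subtracted from her favor. An agent who reports $x_i$ to $k$ is offered the following finitely many tests.

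\begin{enumerate}
\item[(a)] For each $x_i'\neq x_i$, a test with constant $\phi$ such that $\phi\cdot d<p$ on $K_{ik}(x_i)$ and $\phi\cdot d>p$ on $K_{ik}(x_i')$. It exists by sorting and strict separation.

\item[(b)] If $i\in\mathcal{I}_k$, a test for each $x_{-i}$, each $P\in\mathcal{P}$, and each $r$ that belongs to a fixed basis of $\mathbb{R}_0^{Y_k}$ or is the negative of a basis vector. It has $\phi=r$ when the others report $x_{-i}$ and $\omega\in P$, and $\phi=0$ otherwise. Its price is
\[
p=F(x_{-i}|x_i)\Pr(P)\ r\cdot d_{ik}(\alpha_k^*(x,P),x).
\]
\end{enumerate}

In $\gamma_k^*$, each agent sends a type report $\hat x_i$, a choice of at most one test, a message $\hat m_{ik}$ for $\hat\gamma_k$, and a level $n_i\in\{0,\ldots,N\}$. She is \emph{active} at $k$ if she takes a test or has $n_i>0$. Let $\lambda$ be the second smallest of the $I$ levels, counted with multiplicity, divided by $N$. The action is
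\[
(1-\lambda)\big[\pi_k^*(\hat x,\omega)+\text{the chosen tests}\big]+\lambda\,\hat\gamma_k(\hat m_k,\omega),
\]
plus a favor $\beta\psi_i$ to each agent $i$ for whom some \emph{other} agent is active. This is in $A_k$ when $\varepsilon$ and $\beta$ are small and positive. Choose $N>B/\beta$.

\emph{Step 1: Truthful and inactive play is a continuation equilibrium $c^*$.} If the others play this way, then $\lambda=0$ at every principal whatever agent $i$ does, because $I\geq3$. She also receives no bonus. Any false report costs her an amount bounded away from zero, while tests change her utility by $O(\varepsilon)$. So for small $\varepsilon$ she reports truthfully to all principals. A single test of kind (b) is then worth zero, and a single test of kind (a) loses an amount of order $\varepsilon$. Tests at several principals are worth the sum of their separate values plus $O(\varepsilon^2)$. Because the sets $\mathcal{I}_k$ are disjoint, at least one of them is of kind (a). Their total value is therefore negative for small $\varepsilon$.

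\emph{Step 2: Let $k$ offer $\gamma_k^*$ and let the others offer arbitrary mechanisms. In any continuation equilibrium, either no agent is ever active at $k$, or all levels at $k$ equal $N$ with probability one.} Suppose that some agent is sometimes active and that the lowest level $n$ used with positive probability is below $N$. Then some agent $i$ sometimes uses $n$ while another agent is sometimes active. This is clear if $n>0$. If $n=0$, take an agent who uses level $0$. If she is the only agent who is ever active, take any other agent instead.

Let $i$ raise her level from $n$ to $n+1$ and change nothing else. There are three cases. If no other agent is active, then $\lambda$ stays at zero and her utility is unchanged. If another agent is active and no other agent is at level $n$, then $\lambda$ is unchanged and her bonus rises. If another agent is active and some other agent is at level $n$, then her bonus rises by more than $\beta$ and $\lambda$ moves by at most $1/N$. Her gain is then at least $\beta-B/N>0$. By full support, she assigns positive probability to the last two cases together. The deviation is profitable, a contradiction.

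\emph{Step 3: If no agent is ever active at $k$, then $(x,y)$ is distributed as under $\pi^*$.} An agent who adds a test at $k$ leaves $\lambda$, her bonus and the rivals' actions unchanged. So no test has positive value to her. Given any message vector of hers, type $x_i'$ has an expected valuation in $K_{ik}(x_i')$. If she reported $x_i\neq x_i'$ to $k$, a test of kind (a) would have positive value. Hence all reports to $k$ are truthful.

Tests of kind (b) come in opposite pairs, so each has value zero. Let $\alpha(x,P)$ be the equilibrium distribution of $y_{-k}$ given $x$ and $\omega\in P$. Averaging the zero-value equations over the agent's own messages gives
\[
d_{ik}(\alpha(x,P),x)=d_{ik}(\alpha_k^*(x,P),x)\quad\text{for all }i\in\mathcal{I}_k,\ x\text{ and }P.
\]
The rank condition yields $\alpha(x,P)=\alpha_k^*(x,P)$. Since $y_k$ is drawn independently from $\pi_k^*(x,\omega)$, the claim follows.

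\emph{Step 4: Strong robustness.} Let $j$ offer any $\gamma_j$ and take any continuation equilibrium. If no agent is ever active at some $k\neq j$, then $j$ receives $V_j(\pi^*)$ by Step 3. Otherwise, by Step 2, all levels equal $N$ at every $k\neq j$. With these levels fixed, $\gamma_k^*$ coincides with $\hat\gamma_k$ up to constant favors. The messages to $j$ and the messages $\hat m_{ik}$ then form a continuation equilibrium given $(\gamma_j,\hat\gamma_{-j})$. So $j$ receives at most $\overline V_j(\hat\gamma_{-j})<V_j(\pi^*)$. The same two cases, applied to all principals when nobody deviates, give the last assertion.
\end{proof}

\subsection{Reacting to rivals' decisions}

Fix a partition $\mathcal{P}$. Given mechanisms and strategies, their \emph{statistic} $s$ is the vector of ex-ante probabilities
\[
s(P,\ell,b)=\Pr(\omega\in P,\ y_\ell=b),\qquad P\in\mathcal{P},\ \ell\in\mathcal{J},\ b\in Y_\ell.
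\]
Let $\mathcal{S}$ be the unit cube with these coordinates. The next result lets a principal act as if he could contract on $s$, including the coordinates that describe his own decision.

\begin{proposition}\label{prop:monitor}
Assume the rank and sorting conditions. Let $(\gamma_k^{\hat s})_{\hat s\in\mathcal{S}}$ be mechanisms for $k$ with common message sets, and let $\delta\in(0,1)$. There is a mechanism for $k$ in which each agent sends a main message $m_{ik}$ for this family and an auxiliary message, with the following properties.
\begin{enumerate}
\item[(i)] Its action is $(1-\delta)\,\E_{\hat s\sim\nu}[\gamma_k^{\hat s}(m_k,\omega)]+\delta a'$. The distribution $\nu$ has finite support and depends only on the auxiliary messages. The action $a'$ depends on the messages and $\omega$, and lies in the relative interior of $A_k$.
\item[(ii)] Whatever the other principals offer, $\|\hat s-s\|_\infty\leq\delta$ with probability one in every continuation equilibrium, where $s$ is the statistic of that equilibrium.
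\end{enumerate}
\end{proposition}

\begin{proof}
The auxiliary message has four parts, all sent at once, and
\[
a'=a_k^\circ+\kappa_1T_1+\kappa_2T_2+\kappa_3T_3+\kappa_4T_4.
\]
Fix an integer $G\geq2/\delta$ and a ball in $\mathbb{R}_0^{Y_k}$ that contains all valuations. Reports in the first two parts are taken from a fine finite grid in this ball.

\emph{Part 1: Types.} Each agent $i$ names a point $r_i$, and $T_1=\sum_iQ_{ik}(r_i)$. Let $\hat x_i$ be a type whose set $K_{ik}(\hat x_i)$ is nearest to $r_i$.

\emph{Part 2: Valuations.} Each $i\in\mathcal{I}_k$ names a point $r_i(x_{-i},P)$ for every $x_{-i}$ and $P$. When $\omega\in P$, let $T_2=\sum_{i\in\mathcal{I}_k}Q_{ik}(r_i(\hat x_{-i},P))$.

The map in the rank condition has an affine left inverse $\Lambda_x$ with values in $\mathbb{R}^{Y_{-k}}$. Define a vector $H$ as a function of the messages to $k$. For $\ell\neq k$, let $H(P,\ell,b)$ be $\Pr(P)$ times the mass that $\Lambda_{\hat x}\big((r_i(\hat x_{-i},P))_{i\in\mathcal{I}_k}\big)$ assigns to $\{y_\ell=b\}$. Let $H(P,k,b)$ be the probability of $\{\omega\in P,\ y_k=b\}$ given the messages to $k$. This is not circular, because $T_3$ and $T_4$ will consist of favors only. The vector $H$ lies in a cube that does not depend on the parameters chosen below.

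\emph{Part 3: Forecasts.} Points $f^1,\ldots,f^L$ are named from a fine finite grid in that cube. Agent 1 names those with odd index and agent 2 those with even index. With $f^0=H$, the term $T_3$ gives the author of $f^l$ the favor $-|f^l-f^{l-1}|^2$, for each $l\geq1$.

\emph{Part 4: Votes.} There is a question for each coordinate of $s$ and each $g\in\{1,\ldots,G\}$, asking whether the coordinate exceeds $g/G$. Its \emph{reference answer} is the one obtained by substituting $f^L$ for $s$. Agents 1, 2 and 3 each cast $N$ votes on each question, in rounds $1,\ldots,N$. For each question, let $n_i$ be the first round in which $i$ departs from the reference answer, or $N+1$ if she never does. The term $T_4$ gives her the favor $\psi_i$ for each question. To generate $\hat s$, draw a round uniformly and answer every question by majority in that round. Set each coordinate of $\hat s$ equal to its number of affirmative answers divided by $G$. This defines $\nu$, which depends only on the votes.

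The parameters are chosen in this order: $L$ large; the grids fine; $\kappa_1$ and the successive ratios $\kappa_2/\kappa_1$, $\kappa_3/\kappa_2$, $\kappa_4/\kappa_3$ small; and $N$ large. Once $G$ and $L$ are fixed, $T_1,\ldots,T_4$ have bounds that do not depend on the remaining parameters. So (i) holds. To prove (ii), fix the rivals' mechanisms and a continuation equilibrium. None of the estimates below depends on them.

Consider a change in one report in Parts 1--3. It does not affect $\nu$ or the rivals' actions. It affects its author only through her own quadratic term in that part and through terms of later parts. Hence, for any given $\zeta>0$, fine grids and small ratios force each such report to lie within $\zeta$ of the maximizer of her expected quadratic term. The expectation is conditional on her type $x_i$ and her whole message vector $m_i$. I apply this observation to the three parts in turn.

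In Part 1, (\ref{eq:quad}) shows that $r_i$ is within $\zeta$ of $K_{ik}(x_i)$. By sorting, $\hat x=x$ with probability one if $\zeta$ is small. In Part 2, the entry $r_i(x_{-i},P)$ is then used with probability $F(x_{-i}|x_i)\Pr(P)$, which is bounded away from zero. So it is within $\zeta$ of $\E[d_{ik}(y_{-k},x)|x,P,m_i]$. Its expectation given $x$ is therefore within $\zeta$ of $d_{ik}(\alpha(x,P),x)$, where $\alpha(x,P)$ is the distribution of $y_{-k}$ given $x$ and $\omega\in P$. Because $\Lambda_x$ is affine,
\begin{equation}
\|\E[H]-s\|_\infty=O(\zeta). \label{eq:H}
\end{equation}

In Part 3, $H$ does not depend on the forecasts. So $f^l$ is within $\zeta$ of its author's conditional expectation of $f^{l-1}$. Let $\bar f^1=\E[H|x_1]$, $\bar f^2=\E[\bar f^1|x_2]$, $\bar f^3=\E[\bar f^2|x_1]$, and so on. Agents randomize independently given their types. By induction, $f^l$ is within $l\zeta$ of $\bar f^l$ for all $l\geq2$. Every $\bar f^l$ has mean $\E[H]$. All conditional probabilities between $x_1$ and $x_2$ are at least $\min_xF(x)$, so each step multiplies the range of each coordinate by at most $1-\min_xF(x)$. Choosing $L$ large and then $\zeta$ small, (\ref{eq:H}) gives
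\[
\|f^L-s\|_\infty<\frac1{2G}\quad\text{with probability one.}
\]

Call a question \emph{clear} if $g/G$ is at distance at least $1/(2G)$ from its coordinate of $s$. The reference answer to a clear question is correct with probability one. Suppose that some vote on a clear question is wrong with positive probability, and let $n$ be the earliest round in which this happens. Let a voter who is wrong in round $n$ correct that one vote. If neither of the other voters is wrong in round $n$, then $\nu$ is unchanged and her bonus rises. Otherwise her bonus rises by more than $\delta\kappa_4$, while $\nu$ moves by at most $1/N$ in total variation. The change in $\nu$ affects her utility, directly and through $H$, by $O(1/N)$. For large $N$ the correction is strictly profitable, a contradiction.

All votes on clear questions are thus correct. Each coordinate has at most one unclear question, so $\|\hat s-s\|_\infty\leq2/G\leq\delta$.
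\end{proof}

\subsection{Identifying the deviator}

With two principals, each can simply offer a mechanism that holds the other down. With more principals, the punishments of $j$ and $\ell$ may require different mechanisms from a third principal. The next result merges all the punishments into one profile. It places no restriction on their form.

\begin{proposition}\label{prop:identify}
Assume the rank and sorting conditions and let $J\geq3$. Let $q\in\Delta(Y)$ and $w\in\mathbb{R}^J$ satisfy $w_j>\max\{W_j,V_j(q)\}$ for all $j$. For every $\varepsilon>0$ there is a deterrent $\hat\gamma$ for $w$ such that, in every $c\in\mathcal{C}(\hat\gamma)$, the distribution of $y$ is within $\varepsilon$ of $q$ in total variation.
\end{proposition}

\begin{proof}
By (\ref{eq:W}) and Lemma \ref{lem:cont}, there are $\mu,\rho>0$ and, for each $j$, a punishment $\sigma^j=(\sigma^j_k)_{k\neq j}$, consisting of one mechanism for each rival, such that
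\begin{equation}
\overline V_j^{\rho}(\sigma^j)\leq w_j-\mu\qquad\text{and}\qquad V_j(q)\leq w_j-\mu. \label{eq:slack}
\end{equation}
Let $R>J$ be a large integer. Constants in $O(\cdot)$ depend only on $I$, $J$, $\tau$ and the utilities. Use $\omega$ to draw three variables, independently of each other and of the public randomness in the punishments. The first, $\tilde y$, has distribution $q$. The second, $\xi$, is uniform on $\{R^{-2},2R^{-2},\ldots,1\}$. The third, $\chi$, equals each $\ell\in\mathcal{J}$ with probability $1/R$ and is $0$ otherwise. Let $\mathcal{P}$ be the partition they generate. In each $Y_k$, label one decision \emph{high} and another \emph{low}.

For $s\in\mathcal{S}$, write $\Pr_s$ for the sum of the coordinates of $s$ that make up an event, and define
\begin{align*}
h_{k\ell}(s)&:=R\,{\Pr}_s(\chi=\ell,\ y_k=\text{high}),\\
\theta_\ell(s)&:=\text{the second smallest of }h_{1\ell}(s),\ldots,h_{J\ell}(s),\\
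D_\ell(s)&:={\Pr}_s\big(\chi=0,\ \xi>\max_{\ell'\neq\ell}\theta_{\ell'}(s),\ y_\ell\neq\tilde y_\ell\big).
\end{align*}
The number $h_{k\ell}$ is $k$'s accusation of $\ell$, and $\theta_\ell$ is the verdict on $\ell$. The number $D_\ell$ measures those departures of $\ell$ from $\tilde y_\ell$ that are not excused by a verdict on someone else.

In the mechanism $\gamma_k^{\hat s}$, each agent sends one message for each $\sigma_k^\ell$ with $\ell\neq k$. The action is determined as follows, with no favors except those in the punishments.
\begin{itemize}
\item If $\chi=\ell\in\mathcal{J}$, choose high with probability $\min\{1,RD_\ell(\hat s)\}$ and low otherwise.
\item If $\chi=0$ and exactly one $\ell\neq k$ has $\theta_\ell(\hat s)\geq\xi$, run $\sigma_k^\ell$.
\item In all other cases, choose $\tilde y_k$.
\end{itemize}
Let $\hat\gamma_k$ be the mechanism that Proposition \ref{prop:monitor} gives for this family. Its favors lie in $(-\tau,\tau)$. Take $\delta$ so small that $\delta$ times the number of coordinates of $s$ is less than $R^{-3}$.

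Let $j$ offer any $\gamma_j$ against $\hat\gamma_{-j}$, and fix a continuation equilibrium with statistic $s$. Write $\theta_\ell$ and $D_\ell$ for the values at $s$.

\emph{Step 1: The verdicts clear every non-deviator.} Any estimate $\hat s$ used by a non-deviator satisfies $|\theta_\ell(\hat s)-\theta_\ell|<R^{-2}$ for all $\ell$. The events in $D_\ell(\hat s)$ and $D_\ell$ thus differ in at most one value of $\xi$, and so $|D_\ell(\hat s)-D_\ell|\leq2R^{-2}$. It follows that $h_{k\ell}(s)$ is within $3/R$ of $\min\{1,RD_\ell\}$ for every $k\neq j$. There are at least two such $k$, and only one other accusation. The second smallest accusation therefore lies in the same interval:
\begin{equation}
\big|\theta_\ell-\min\{1,RD_\ell\}\big|\leq3/R\qquad\text{for all }\ell. \label{eq:verdict}
\end{equation}
When $\chi=0$ and $\xi>\max_{\ell\neq k}\theta_\ell$, a non-deviator $k$ departs from $\tilde y_k$ only at one value of $\xi$ or through the term $\delta a'$. Hence $D_k\leq2R^{-2}$, and (\ref{eq:verdict}) gives $\theta_k\leq5/R$ for all $k\neq j$.

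Consequently, outside a public event of probability $O(1/R)$ and apart from the terms $\delta a'$,
\begin{equation}
\text{the non-deviators run $\sigma^j$ if $\xi\leq\theta_j$ and choose $\tilde y_{-j}$ if $\xi>\theta_j$.} \label{eq:behavior}
\end{equation}
The estimates depend only on auxiliary messages. So (\ref{eq:behavior}) remains true, with the same number $\theta_j$, if an agent changes her main messages or her message to $j$ but keeps her auxiliary messages.

\emph{Step 2: Large departures.} Suppose $D_j\geq1/R$. Then $\theta_j\geq1-3/R$ by (\ref{eq:verdict}). Keep only the messages to $j$ and the messages for $\sigma^j$. This gives a strategy profile in the game $(\gamma_j,\sigma^j)$. An agent can copy any deviation from that profile in the actual game while keeping her other messages. By (\ref{eq:behavior}), utilities in the two games differ by $O(1/R)$, both before and after the deviation. For large $R$ the profile is therefore a $\rho$-equilibrium. By (\ref{eq:slack}), $j$ receives at most $w_j-\mu+O(1/R)$.

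\emph{Step 3: Small departures.} Suppose $D_j<1/R$. Since $\theta_k\leq5/R$ for $k\neq j$, we have $\Pr(y_j\neq\tilde y_j)=O(1/R)$. Consider the reference game in which $j$ chooses $\tilde y_j$, with no messages or favors, and the others offer $\sigma^j$. The equilibrium messages for $\sigma^j$ define a strategy profile $c'$ in this game. Let $V_j'$ be $j$'s utility under $c'$. By (\ref{eq:behavior}), his actual utility is
\begin{equation}
\theta_jV_j'+(1-\theta_j)V_j(q)+O(1/R). \label{eq:mix}
\end{equation}

An agent can copy a deviation from $c'$ while keeping all her other messages, \emph{including her message to $j$}. This changes neither $j$'s favors nor the probability that $y_j\neq\tilde y_j$. Her actual gain is thus $\theta_j$ times her gain in the reference game, plus $O(1/R)$. If $\theta_j\geq R^{-1/2}$, it follows that $c'$ is an $O(R^{-1/2})$-equilibrium, and so $V_j'\leq w_j-\mu$ for large $R$. If $\theta_j<R^{-1/2}$, then (\ref{eq:mix}) equals $V_j(q)+O(R^{-1/2})$. In both cases $j$ receives at most $w_j-\mu+O(R^{-1/2})$.

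These bounds do not depend on $\gamma_j$ or on the continuation equilibrium. So $\hat\gamma$ is a deterrent for large $R$. If nobody deviates, Step 1 gives $\theta_\ell\leq5/R$ for every $\ell$. Then $y=\tilde y$ with probability $1-O(1/R)$.
\end{proof}

\section{Strongly robust PBE allocations\label{sec:alloc}}

Let $Z^{SR}$ be the set of strongly robust PBE allocations, and define the polytope
\[
Z^*:=\{z\in Z^B:V_j(z)\geq W_j\text{ for all }j\in\mathcal{J}\}.
\]

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] $Z^{SR}\subseteq Z^*$.
\item[(ii)] Assume the rank and sorting conditions. Let $z$ be a regular allocation with $V_j(z)>W_j$ for all $j$. If $J\geq3$, suppose also that some $q\in\Delta(Y)$ has $V_j(q)<V_j(z)$ for all $j$. Then $z\in Z^{SR}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(\gamma^*,c^*)$ be strongly robust. Its allocation is in $Z^B$ by Lemma \ref{lem:feasible}, and Definition \ref{def:sr} gives $V_j(\gamma^*,c^*)\geq\overline V_j(\gamma_{-j}^*)\geq W_j$. This proves (i).

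For (ii), Proposition \ref{prop:alarm} shows that it is enough to find a deterrent for $V(z)$. If $J=2$, use (\ref{eq:W}) to choose $\hat\gamma_2$ with $\overline V_1(\hat\gamma_2)<V_1(z)$ and $\hat\gamma_1$ with $\overline V_2(\hat\gamma_1)<V_2(z)$, and shrink their favors slightly. If $J\geq3$, apply Proposition \ref{prop:identify}.
\end{proof}

The lottery $q$ need not be an equilibrium of any game, and a principal may have a very profitable response to it. It only has to be worse than $z$ for every principal.

\begin{corollary}\label{cor:closure}
Assume the rank and sorting conditions, and suppose that some $z^0\in Z^B$ has $V_j(z^0)>W_j$ for all $j$. Then the closure of $Z^{SR}$ equals $Z^*$ in each of the following cases:
\begin{enumerate}
\item[(a)] $J=2$;
\item[(b)] some $q\in\Delta(Y)$ has $V_j(q)\leq W_j$ for all $j$;
\item[(c)] information is complete and $V(\Delta(Y))$ has non-empty interior in $\mathbb{R}^J$.
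\end{enumerate}
\end{corollary}

\begin{proof}
The set $Z^*$ is closed and contains $Z^{SR}$. Mixing with $z^0$ shows that the allocations in $Z^B$ that strictly exceed all thresholds are dense in $Z^*$. They form a relatively open subset of $Z^B$, so by Lemma \ref{lem:feasible} the regular ones are dense among them. In cases (a) and (b), Theorem \ref{thm:main} applies to all of these. In case (c), the allocations whose utility vector is interior to $V(\Delta(Y))$ are relatively open and dense in $Z^B$. Each of them is strictly better for all principals than some lottery, so Theorem \ref{thm:main} again applies to a dense subset of $Z^*$.
\end{proof}

In these cases, the greatest lower bound of principal $j$'s strongly robust utility is the value of the linear program $\min_{z\in Z^*}V_j(z)$. Case (b) holds, for example, if one decision profile is worst for every principal at every type profile.

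\subsection{Nearly unique implementation}

The mechanisms of Proposition \ref{prop:alarm} also admit false alarms on the path. Under complete information, these can be made almost irrelevant.

\begin{theorem}\label{thm:unique}
Assume complete information and the rank condition. Let $z$ be regular, with $V_j(z)>W_j$ for all $j$ and with $V(z)$ in the interior of $V(\Delta(Y))\subset\mathbb{R}^J$. For every $\varepsilon>0$, $z$ is the allocation of a strongly robust PBE $(\gamma^*,c^*)$ such that every $c\in\mathcal{C}(\gamma^*)$ induces a distribution of decisions within $\varepsilon$ of that of $z$ in total variation.
\end{theorem}

\begin{proof}
Some lottery is strictly worse than $z$ for all principals. Mixing it with $z$ gives such a lottery $q$ within $\varepsilon/2$ of $z$. By Proposition \ref{prop:alarm}, it suffices to find a deterrent for $V(z)$ whose continuation equilibria all give decisions within $\varepsilon/2$ of $q$. For $J\geq3$ this is Proposition \ref{prop:identify}.

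For $J=2$, make three changes in the construction of that proposition, writing $\{j,k\}=\{1,2\}$. The punishment $\sigma_k^j$ is $k$'s minmax lottery, which holds $j$ to $W_j$ by (\ref{eq:bounds}). The verdict on $j$ is $\theta_j=h_{kj}$. When $\chi=j$, principal $k$ chooses high with probability
\[
\min\big\{1,\ (\theta_k(\hat s)-R^{-1/2})^++RD_j(\hat s)\big\}.
\]
So he returns slightly less punishment than his rival announces against him. If $k$ does not deviate, the estimates in Step 1 of that proof give $D_k\leq2R^{-2}$ and
\begin{equation}
\theta_j=\min\big\{1,(\theta_k-R^{-1/2})^++RD_j\big\}+O(1/R). \label{eq:tft}
\end{equation}

If $D_j\geq1/R$, then $j$ faces the minmax lottery with probability $1-O(1/R)$. Suppose $D_j<1/R$. Up to probability $O(1/R)$, he faces the minmax lottery when $\xi\leq\theta_j$, and $y=\tilde y$ when $\xi>\max\{\theta_j,\theta_k\}$. By (\ref{eq:tft}), the remaining values of $\xi$ have probability $O(R^{-1/2})$. In either case his utility is at most $\max\{W_j,V_j(q)\}+O(R^{-1/2})$. So the profile is a deterrent for large $R$.

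If nobody deviates, (\ref{eq:tft}) holds for both principals. Then $\bar\theta=\max\{\theta_1,\theta_2\}$ satisfies $\bar\theta\leq(\bar\theta-R^{-1/2})^++O(1/R)$. For large $R$ this forces $\bar\theta=O(1/R)$, and so $y=\tilde y$ with probability $1-O(1/R)$.
\end{proof}

The slight forgiveness in the two-principal case is similar in spirit to the grounded reciprocity of Oesterheld (2019).

\subsection{Nearly separable utilities}

Let $u^0$ be a profile of additively separable utilities. Following Han (2023), let $\Pi_k^B$ be the polytope of direct mechanisms $\pi_k:X\to A_k$ that are BIC for the part of the agents' utilities that depends on $k$'s action. His minmax value is
\[
\underline V_j:=\min_{\pi_{-j}\in\Pi_{-j}^B}\ \max_{\pi_j\in\Pi_j^B}V_j(\pi_j,\pi_{-j}).
\]
His robust PBE allocations are the profiles in $\prod_k\Pi_k^B$ that give each $j$ at least $\underline V_j$. His smaller set $\Pi_B^*$ consists of the profiles in which each $\pi_j$ is a best response within $\Pi_j^B$. The next lemma adapts the virtual implementation argument of Abreu and Matsushima (1992b).

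\begin{lemma}\label{lem:sep}
If $u^0$ is separable and satisfies sorting, then $W_j\leq\underline V_j$ at $u^0$, with equality if $J=2$.
\end{lemma}

\begin{proof}
Fix $\pi_k\in\Pi_k^B$ and $\delta\in(0,1)$. Let each agent send type reports $\hat x_i^0,\hat x_i^1,\ldots,\hat x_i^N$ to $k$, whose action is
\[
\frac{1-\delta}{N}\sum_{n=1}^N\pi_k(\hat x^n)+\delta\Big(a_k^\circ+\kappa_1\sum_iQ_{ik}(\bar d_{ik}(\hat x_i^0))+\kappa_2T\Big).
\]
Here $\bar d_{ik}$ is as in the proof of Lemma \ref{lem:feasible}. The term $T$ gives agent $i$ the favor $\psi_i$, where $n_i$ is the first $n$ with $\hat x_i^n\neq\hat x_i^0$, or $N+1$ if there is none. If $\kappa_1$ and $\kappa_2/\kappa_1$ are small, then $\hat x^0$ is truthful in every continuation equilibrium.

Suppose that $n\geq1$ is the earliest round with a lie, and let a liar correct her report in that round. Let $p$ be her probability that another agent lies in round $n$. Her expected bonus rises by more than $\delta\kappa_2p$. Because $\pi_k$ is BIC, she loses at most $2Bp/N$ from the first term. For large $N$ the correction is profitable. So all reports are truthful in every continuation equilibrium, whatever the rivals offer.

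Under separability, any principal's expected action as a function of $x$ is BIC for his own part of the utilities in any continuation equilibrium. The reason is that a type can imitate another type's messages to him alone. If all $k\neq j$ use the mechanism above for a minmax profile, then $j$ receives at most $\underline V_j+O(\delta)$. If $J=2$, then $j$ can use it for a maxmin element of $\Pi_j^B$ and receive at least $\underline V_j-O(\delta)$, by the minimax theorem.
\end{proof}

\begin{corollary}\label{cor:near}
Let $u^0$ be separable and satisfy sorting. Let $\pi\in\prod_k\Pi_k^B$ be regular at $u^0$, with $V_j(\pi)>\underline V_j$ for all $j$. If $J\geq3$, suppose that some $q\in\Delta(Y)$ has $V_j(q)<V_j(\pi)$ for all $j$. Then the allocation of $\pi$ is strongly robust for every $u$ close enough to $u^0$ that satisfies the rank condition. At $u^0$, it is strongly robust only if $\pi\in\Pi_B^*$.
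\end{corollary}

\begin{proof}
Sorting and regularity persist near $u^0$. A continuation equilibrium for $u$ is a $2\|u-u^0\|_\infty$-equilibrium for $u^0$. By Lemmas \ref{lem:cont} and \ref{lem:sep}, we therefore have $W_j<V_j(\pi)$ for all $u$ near $u^0$. Theorem \ref{thm:main} gives the first claim.

At $u^0$, take any equilibrium with the allocation of $\pi$, and let $j$ deviate to $\pi_j'\in\Pi_j^B$. By separability, it is a continuation equilibrium for the agents to report truthfully to $j$ and to keep the joint distribution of their other messages. Principal $j$ then receives $V_j(\pi_j',\pi_{-j})$. Strong robustness requires this to be at most $V_j(\pi)$.
\end{proof}

When (\ref{eq:count}) holds, the first claim covers almost every small perturbation of $u^0$. The size of the perturbation affects the number of messages in the construction, but not the conclusion.

\section{Discussion\label{sec:disc}}

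Under the conditions of Theorem \ref{thm:main}, principals do not need the agents' goodwill in order to collude. The way a rival's decision enters the agents' preferences is enough to make them reveal what he does, in every continuation equilibrium.

\subsection{Generic priors}

The sorting condition allows independent types, but it is not generic among all utilities. With two principals, the prior can take its place. The argument uses side bets in the manner of Cr\'emer and McLean (1988) and Matsushima (1993).

\begin{proposition}\label{prop:prior}
Let $J=2$. Suppose that distinct types of each agent have distinct beliefs $F(\cdot|x_i)$, and that the numbers $F(x)$ are all distinct. Then Theorem \ref{thm:main}(ii) and Corollary \ref{cor:closure}(a) hold without the sorting condition.
\end{proposition}

\begin{proof}
For $J=2$, sorting was used in two places. In Lemma \ref{lem:feasible} it supplied one strictly BIC profile. Such a profile is now given by constant decisions and, at each principal, a small quadratic scoring rule that evaluates $F(\cdot|\hat x_i)$ against the others' reports.

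In Proposition \ref{prop:alarm} it supplied the tests of kind (a). Replace them by bets that leave the lottery alone and change the agent's favor by $\pm\varepsilon\big(\one[\hat x_{-i}=x_{-i}]-F(x_{-i}|\hat x_i)\big)$, with one pair for each $x_{-i}$. On the path these are worth zero and do not interact with a test at the other principal. So Step 1 holds, and Step 2 is unchanged.

In Step 3, no bet has positive value. So whenever type $x_i$ reports $\hat x_i$, her belief about the others' reports equals $F(\cdot|\hat x_i)$. This belief depends only on $x_i$, and beliefs determine types. Her report is therefore a function $e_i(x_i)$. These beliefs have full support, so every $e_i$ is onto and hence a permutation. With $e(x)=(e_i(x_i))_i$, the equality of beliefs says that $F(e(x))/F(x)$ depends only on $x_i$. This is true for every $i$, so the ratio is constant and equal to one. Because the numbers $F(x)$ are distinct, $e$ is the identity. Reports are thus truthful, and the rest of the proof is unchanged.
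\end{proof}

These conditions on $F$ are generic if at least two agents have more than one type. For two principals, given (\ref{eq:count}), Theorem \ref{thm:main} then holds for an open, full-measure set of priors and agents' utilities, and for all utilities of the principals.

\subsection{Scope of the results}

Theorem \ref{thm:main}(ii) does not cover allocations that fail to be regular or that meet a threshold with equality. Corollary \ref{cor:closure} reaches them only as limits. The continuation equilibrium that yields the target exactly is not strict, since agents are indifferent to the tests of kind (b) and to raising their own level. Theorem \ref{thm:unique} removes nearly all dependence on that selection, but only under complete information.

I have no general formula for $W_j$ in terms of direct mechanisms. It is determined when the bounds in (\ref{eq:bounds}) coincide and in the two-principal case of Lemma \ref{lem:sep}, and otherwise only bounded. I also do not know whether the lottery $q$ can be dispensed with when there are three or more principals and private information.

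Finally, all three constructions use favors. The public draw is used to describe feasible allocations in Lemma \ref{lem:feasible} and to build the deterrents in Proposition \ref{prop:identify} and Theorem \ref{thm:unique}. Proposition \ref{prop:alarm} adds no public randomization of its own. For two principals, Theorem \ref{thm:main}(ii) therefore holds in the game without a public draw as well, with regularity and $W_j$ defined in that game.

\end{document}
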